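\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\Expect}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\allowdisplaybreaks

\title{Polyak Steps for Finite Sums\\ and the Cost of Unknown Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a $\mu$-strongly convex average of $n$ convex functions with smoothness constants $L_i$, and let $\kappa$ be the mean of the $L_i$ divided by $\mu$. Given $\mu$ and every $L_i$, accelerated incremental methods reach relative accuracy $\eps$ in $O((n+\sqrt{n\kappa})\Lambda)$ oracle calls, where $\Lambda=\log(1/\eps)$. We measure what this information is worth. We describe a randomized method based on Polyak steps, which uses values and gradients of the terms and needs neither $\mu$ nor the optimal value. For $\eps\le 1/n$, it has the above complexity when the $L_i$ are given. With no parameter given at all, it needs
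\[
O\big((n+\sqrt{n\kappa})\,\Lambda+n\,\kappa^{1/3}\Lambda^{2/3}\big)
\]
calls. We prove that no randomized method can avoid the last term in high dimension, once $\kappa$ and $1/\eps$ exceed absolute constants. This holds even if the method is told $\mu$, the optimal value and the $L_i$ up to their order. Our upper and lower bounds then match up to a constant factor whenever $\kappa\ge\min(n,\Lambda)$. The upper bounds extend to composite problems with quadratic growth, given a rough upper bound on~$\mu$.
\end{abstract}

\section{Introduction}
This paper is about the finite sum problem
\begin{equation}\label{eq:problem}
\min_{x\in\reals^d}\; f(x) := \frac1n\sum_{i=1}^n h_i(x)+\psi(x),
\end{equation}
where each $h_i$ is convex and $L_i$-smooth, $\psi$ is a simple convex penalty and $f$ is $\mu$-strongly convex. Write $L=\frac1n\sum_i L_i$, $\kappa=L/\mu$ and $\Lambda=\log(1/\eps)$. The fast gradient method reduces the primal gap by a factor $\eps$ after $O(n\sqrt\kappa\,\Lambda)$ evaluations of individual terms. Accelerated incremental methods \cite{LZ18,Allen18,LLZ19} lower this to
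\begin{equation}\label{eq:known}
O\big((n+\sqrt{n\kappa})\,\Lambda\big),
\end{equation}
which is optimal for $\kappa\ge n$ \cite{LZ18,WS16}. They use $\mu$ to set their momentum, and the $L_i$ to set their step sizes and sampling probabilities.

Of these parameters, $\mu$ is usually seen as the difficult one, since smoothness can be found by line search. Barr\'e and d'Aspremont \cite{BA19} single out the need for $\mu$ as a key limitation of accelerated incremental methods, pointing to lower bounds for methods whose coefficients are fixed in advance \cite{Arj17}. They then turn to the deterministic case, where they estimate $\mu$ by the Polyak ratio $\|\nabla f\|^2/(2(f-f^*))$, assuming $f^*$ is known. Online estimates of this kind are studied further in \cite{BTA20,CLW25}. If restarts are allowed, the deterministic case is now well understood. Early schemes lose a logarithmic factor or require $f^*$ \cite{Nes13,RA17}, and later ones do neither \cite{AKL23,ACDLR24,LOZ23,JTZ26}.

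Less is known for finite sums. A grid search on $\mu$ costs a logarithmic factor, and restarts driven by a rough estimate of $\mu$ are analyzed in \cite{FQ20,TGBD18}. The method of \cite{XLY17} adapts to $\mu$ but is not accelerated. The accelerated methods of \cite{LNEN22} adapt to a common smoothness constant, with sublinear rates on bounded domains, and \cite{JL26} treats unknown smoothness for general stochastic oracles. Learning the individual $L_i$ in order to sample with them was proposed as a heuristic in \cite{SLB17}. To our knowledge, it was not known whether \eqref{eq:known} can be attained without $\mu$ and $f^*$, or what complexity is possible without the $L_i$.

We answer both questions, and the usual roles turn out to be reversed. Ignorance of $\mu$ costs a constant factor in \eqref{eq:known}, while ignorance of the $L_i$ can cost a power of $n$. Our contributions are listed below, for $\eps\le1/20$. The upper bounds are stated for a starting estimate $\mu_0\in[\mu,L]$, which the method can compute itself when $\psi=0$ or when the $L_i$ are given.
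\begin{itemize}
\item We give a method that needs neither $\mu$ nor $f^*$. For $\eps\le1/n$, it attains \eqref{eq:known} when the $L_i$ are given. When they are not, it attains \eqref{eq:known} with $\max_iL_i$ in place of $L$.
\item Without the $L_i$, the same method also has complexity
\begin{equation}\label{eq:unknown}
O\big((n+\sqrt{n\kappa})\,\Lambda+n\,\kappa^{1/3}\Lambda^{2/3}\big).
\end{equation}
\item For $\kappa\ge2500$ and in high dimension, every randomized method needs $\Omega(\sqrt{n\kappa}\,\Lambda+n\kappa^{1/3}\Lambda^{2/3})$ calls, even if it knows $\mu$, $f^*$ and the sorted list of the $L_i$. Thus \eqref{eq:unknown} is optimal if moreover $\kappa\ge\min(n,\Lambda)$. For $\kappa=n$ and fixed accuracy, not knowing which term has which constant raises the complexity from order $n$ to order $n^{4/3}$.
\end{itemize}

The method rests on the ratio used in \cite{BA19}, applied to each term separately. An affine lower bound on $h_i$, which is always available, replaces the optimal value. The ratio then gives a step size that needs no tuning, together with a lower estimate of $L_i$.

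\subsection*{Notation}
Each $h_i:\reals^d\to\reals$ is convex with an $L_i$-Lipschitz gradient, where $L_i$ need not be the smallest such constant. The function $\psi$ is proper, closed and convex, and we can compute its values and its proximal operator. For the upper bounds, we weaken strong convexity and only assume that $f$ has a nonempty set of minimizers $X^*$ with
\begin{equation}\label{eq:growth}
f(x)-f^*\ge\frac\mu2\dist(x,X^*)^2,\qquad x\in\reals^d,
\end{equation}
for some $0<\mu\le L$. A \emph{call} takes a pair $(i,x)$ and returns $h_i(x)$ and $\nabla h_i(x)$. The starting point $x_0$ lies in the domain of $\psi$, and $x$ is an \emph{$\eps$-solution} if $f(x)-f^*\le\eps(f(x_0)-f^*)$. Throughout, $0<\eps\le1/20$, and $O(\cdot)$ hides absolute constants.

\section{Acceleration of Finite Sums with Polyak Steps}
We first build a randomized routine that computes an approximate proximal point in $O(n)$ calls and checks its own result. We then show that results which pass the check can be accelerated.

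\subsection{Polyak Steps on a Table of Lower Bounds}
A \emph{table} is a list $\ell=(\ell_1,\dots,\ell_n)$ of affine functions with $\ell_i\le h_i$. It defines the lower model $m_\ell=\frac1n\sum_i\ell_i+\psi\le f$. Fix a center $c\in\reals^d$ and a step $\lambda>0$, and set
\[
\Phi(\ell)=\min_x\Big\{m_\ell(x)+\frac1{2\lambda}\|x-c\|^2\Big\}.
\]
The minimizer $y=y(\ell)$ is given by one proximal step on $\psi$. At this point we define the gaps, their mean and the Polyak ratios
\[
\delta_i(\ell)=h_i(y)-\ell_i(y),\qquad
e(\ell)=\frac1n\sum_{i=1}^n\delta_i(\ell)=f(y)-m_\ell(y),\qquad
q_i(\ell)=\frac{\|\nabla h_i(y)-\nabla\ell_i\|^2}{2\delta_i(\ell)},
\]
with $q_i=0$ if $\delta_i=0$. A \emph{Polyak step} on index $i$ moves $\ell_i$ towards the tangent of $h_i$ at $y$,
\begin{equation}\label{eq:step}
\ell_i\leftarrow(1-\gamma_i)\,\ell_i+\gamma_i\big(h_i(y)+\langle\nabla h_i(y),\cdot-y\rangle\big),
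\qquad \gamma_i=\min\Big(1,\frac{n}{2\lambda q_i}\Big),
\end{equation}
with $\gamma_i=1$ if $q_i=0$. It costs one call and yields a new table. When $\psi=0$ and $\gamma_i<1$, it moves $y$ by the classical step of Polyak \cite{Pol69} for the function $h_i-\ell_i$ with target value zero. Tables of lower bounds are used in MISO \cite{Mai15}, and \eqref{eq:step} is the line search step of the block-coordinate Frank--Wolfe method \cite{LJSP13}.

\begin{lemma}\label{lem:step}
We have $q_i(\ell)\le L_i$, and the step \eqref{eq:step} increases $\Phi$ by at least $\gamma_i\delta_i/(2n)$.
\end{lemma}
\begin{proof}
Let $u=\nabla h_i(y)-\nabla\ell_i$. The function $h_i-\ell_i$ is nonnegative and $L_i$-smooth, so $\|u\|^2\le2L_i\delta_i$. The step adds $\frac{\gamma_i}n(\delta_i+\langle u,\cdot-y\rangle)$ to a $1/\lambda$-strongly convex function minimized at $y$. The minimum therefore grows by at least
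\[
\frac{\gamma_i\delta_i}n-\frac{\lambda\gamma_i^2\|u\|^2}{2n^2}=\frac{\gamma_i\delta_i}{n}\Big(1-\frac{\lambda\gamma_iq_i}n\Big)\ge\frac{\gamma_i\delta_i}{2n}.\qedhere
\]
\end{proof}

Algorithm~\ref{algo:epoch} groups these steps into an \emph{epoch} of $O(n)$ calls. It samples indices using estimates $\hat L_i\in[0,L_i]$, which stay in this range by Lemma~\ref{lem:step}.

\begin{algorithm}[h]
\caption{Epoch}\label{algo:epoch}
\begin{algorithmic}
\REQUIRE center $c$, step $\lambda$, table $\ell$, estimates $\hat L_1,\dots,\hat L_n$.
\STATE $p_i=\frac1{2n}+\frac{\hat L_i}{2\sum_j\hat L_j}$, or $p_i=\frac1n$ if all estimates are zero.
\STATE Draw $T$ uniformly in $\{0,\dots,5184\,n-1\}$.
\STATE Starting from $\ell$, take $T$ Polyak steps on independent indices drawn from $p$. Call the result $\ell'$.
\STATE Query all $n$ terms at $y(\ell')$, and set $\hat L_i\leftarrow\max(\hat L_i,q_i(\ell'))$ for every $i$.
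\IF{$e(\ell')\le\frac1{80}\big(\Phi(\ell')-\Phi(\ell)\big)$}
\STATE \textbf{Accept}: replace $\ell$ by $\ell'$, and return $y(\ell')$ and $e(\ell')$.
\ELSE
\STATE \textbf{Reject}: keep the old table $\ell$ and the new estimates.
\ENDIF
\end{algorithmic}
\end{algorithm}

An epoch can fail because some term is much stiffer than its estimate. To account for this, fix a threshold $\tau\ge L$, which appears only in the analysis. We call an epoch a \emph{discovery} if $q_i(\ell')>\max(\tau,2\hat L_i)$ for some $i$, where $\hat L_i$ is the estimate at the start of the epoch.

\begin{lemma}\label{lem:epoch}
Suppose $\lambda\le n/\tau$. For any center, any table and any estimates $\hat L_i\in[0,L_i]$, with probability at least $3/4$ the epoch is accepted or is a discovery.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:epoch}.
\end{proof}

After $k$ discoveries due to index $i$, we have $L_i\ge\hat L_i>2^{k-1}\tau\ge k\tau$. Over any sequence of epochs, the number of discoveries is thus at most
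\begin{equation}\label{eq:D}
D(\tau)=\sum_{i:\,L_i>\tau}\big\lceil\log_2(L_i/\tau)\big\rceil\;\le\;\frac{nL}{\tau}.
\end{equation}

\subsection{Accelerated Proximal Steps with Accepted Epochs}
We use epochs as the inner solver of an accelerated proximal point method, as in \cite{MS13,LMH15}. Standard error criteria would require a logarithmic number of epochs per proximal step. This factor is removed in \cite{CJJS22} by a criterion that holds in expectation and involves the exact proximal point. Since our parameters may be wrong, we need a criterion that can be checked. The test of Algorithm~\ref{algo:epoch} is enough, provided the outer gradient is slightly extrapolated, in the spirit of \cite{LZ18b}.

Start from a table $\ell$, a center $c_0$ and a step $\lambda_0$. Set $y_0=y(\ell)$, $e_0=e(\ell)$, $v_0=(c_0-y_0)/\lambda_0$, $z_0=y_0$ and $A_0=\lambda_0$. For $k\ge1$, given a step $\lambda_k>0$, let $\alpha_k>0$ solve $\alpha_k^2=\lambda_k(A_{k-1}+\alpha_k)$, and set
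\begin{equation}\label{eq:center}
A_k=A_{k-1}+\alpha_k,\qquad c_k=\frac{A_{k-1}y_{k-1}+\alpha_kz_{k-1}}{A_k}.
\end{equation}
Let $(y_k,e_k)$ be the result of an accepted epoch with center $c_k$ and step $\lambda_k$, started from the table of iteration $k-1$. Then set
\begin{equation}\label{eq:update}
v_k=\frac{c_k-y_k}{\lambda_k},\qquad z_k=z_{k-1}-\alpha_k\Big(v_k+\frac{v_k-v_{k-1}}{40}\Big).
\end{equation}
We measure progress by the computable quantity
\begin{equation}\label{eq:energy}
E_k=f(y_k)+e_k+\frac{\lambda_k}4\|v_k\|^2\;\ge\;f(y_k).
\end{equation}

\begin{proposition}\label{prop:outer}
Suppose $\lambda_k\le2\lambda_{k-1}$ for all $k\ge1$. Then for every $x$ with $f(x)\le f(y_0)$ and every $k\ge 1$,
\begin{equation}\label{eq:outer}
A_k\big(E_k-f(x)\big)\le2A_0\big(E_0-f(x)\big)+\|x-y_0\|^2,
\end{equation}
and $\sqrt{A_k}\ge\sqrt{A_{k-1}}+\frac12\sqrt{\lambda_k}$.
\end{proposition}
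\begin{proof}
See Appendix~\ref{ap:outer}.
\end{proof}

This bound holds on every sample path and uses only convexity. A poor step size or a poor sampling distribution can therefore waste an epoch, but cannot damage the momentum already built.

\section{Estimation of Strong Convexity and Smoothness Parameters}
Algorithm~\ref{algo:main} is the complete method. The step $\lambda$ is halved after a rejection, and doubled after an acceptance up to the cap $1/\hat\mu$, where $\hat\mu$ is a nonincreasing estimate of $\mu$. The scheme \eqref{eq:center}--\eqref{eq:update} is restarted once $A\ge12/\hat\mu$, and we call the epochs between two restarts a \emph{run}. After each run, $\hat\mu$ is halved unless the observed decreases of $E$ are shrinking geometrically. Tests of this kind are standard in deterministic restart schemes \cite{Nes13,AKL23,ACDLR24}.

\begin{algorithm}[h]
\caption{Adaptive incremental method}\label{algo:main}
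\begin{algorithmic}
\REQUIRE $x_0$ and any $\mu_0\ge\mu$.
\STATE Let $\ell_i$ be the tangent of $h_i$ at $x_0$. Set $\hat L_i=0$, or $\hat L_i=L_i$ if the $L_i$ are given.
\STATE Set $\lambda=1/\mu_0$. With center $x_0$, halve $\lambda$ until $e(\ell)\le\|y(\ell)-x_0\|^2/(4\lambda)$.
\STATE Set $y=z=y(\ell)$, $e=e(\ell)$, $v=(x_0-y)/\lambda$, $A=\lambda$, and compute $E$ by \eqref{eq:energy}.
\STATE Set $E_{\rm old}=E$, $\hat\mu=\mu_0$, $\rho=+\infty$.
\LOOP
\STATE Compute $\alpha$ and $c$ as in \eqref{eq:center}, and run Algorithm~\ref{algo:epoch} with center $c$ and step $\lambda$.
\IF{the epoch is rejected}
\STATE $\lambda\leftarrow\lambda/2$
\ELSE
\STATE Update $A,y,e,v,z,E$ by \eqref{eq:center}--\eqref{eq:energy}.
\IF{$A\ge12/\hat\mu$}
\STATE $r=\hat\mu\,(E_{\rm old}-E)$. If $r\le\rho/2$ set $\rho\leftarrow r$, otherwise set $\hat\mu\leftarrow\hat\mu/2$.
\STATE Restart: $z\leftarrow y$, $A\leftarrow\lambda$, $E_{\rm old}\leftarrow E$.
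\ENDIF
\STATE $\lambda\leftarrow\min(2\lambda,1/\hat\mu)$
\ENDIF
\ENDLOOP
\ENSURE at any time, the iterate $y$ with the smallest value of $f$ so far.
\end{algorithmic}
\end{algorithm}

For $j\ge1$, let $\mu_j$ be the value of $\hat\mu$ during run $j$, and let $G_j$ be the value of $E-f^*$ at its end. Let $G_0$ be the initial value of $E-f^*$. Every run makes progress, even when $\mu_j$ is far too large.

\begin{lemma}\label{lem:run}
We have $G_0\le f(x_0)-f^*$, and for every completed run $j$,
\[
\frac23\min\Big(1,\frac{\mu}{\mu_j}\Big)G_{j-1}\;\le\;G_{j-1}-G_j\;\le\;G_{j-1}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:run}.
\end{proof}

The next lemma shows that the estimate never falls far below $\mu$, and that overestimates waste little work.

\begin{lemma}\label{lem:mu}
We have $\mu_j\ge\mu/6$ for all $j$. If run $J$ starts with $G_{J-1}>\eps G_0$, then
\[
J=O\Big(\Lambda+\log\frac{\mu_0}{\mu}\Big)\qquad\text{and}\qquad\sum_{j=1}^J\sqrt{\frac{\mu}{\mu_j}}=O(\Lambda).
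\]
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:mu}.
\end{proof}

We can now state the main upper bound. The algorithm does not depend on $\eps$, $\tau$ or $\xi$.

\begin{theorem}\label{th:upper}
Assume \eqref{eq:growth} and $\mu_0\ge\mu$. Let $\tau\in[L,nL]$ and $\xi\in(0,1)$. With probability at least $1-\xi$, Algorithm~\ref{algo:main} finds an $\eps$-solution within
\begin{equation}\label{eq:upper}
O\left(\Big(n+\sqrt{\frac{n\tau}\mu}\Big)\Lambda+nD(\tau)+n\log\frac{2\max(L,\mu_0)}{\mu}+n\log\frac1\xi\right)
\end{equation}
calls. The same bound without its last term holds for the expected number of calls. If the $L_i$ are given, the term $nD(\tau)$ can be dropped.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:upper}.
\end{proof}

If the $L_i$ are given, we can take $\mu_0=L$. If $\psi=0$ and $f$ is $\mu$-strongly convex, then for any $u\neq0$ the number
\begin{equation}\label{eq:secant}
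\mu_0=\frac{\|\nabla f(x_0+u)-\nabla f(x_0)\|}{\|u\|}
\end{equation}
lies in $[\mu,L]$ and costs $2n$ calls. The method then needs no parameter of the problem.

\begin{corollary}\label{cor:upper}
Assume \eqref{eq:growth} and $\mu_0\in[\mu,L]$. The expected number of calls made by Algorithm~\ref{algo:main} to find an $\eps$-solution is
\begin{enumerate}
\item[(a)] $O\big((n+\sqrt{n\kappa})\Lambda\big)$, if the $L_i$ are given and $\eps\le1/n$;
\item[(b)] $O\big((n+\sqrt{n\max_iL_i/\mu})\Lambda\big)$ without the $L_i$, if $\eps\le1/n$;
\item[(c)] $O\big((n+\sqrt{n\kappa})\Lambda+n\kappa^{1/3}\Lambda^{2/3}\big)$ without the $L_i$.
\end{enumerate}
For $\eps>1/n$, the bounds (a) and (b) hold with an extra term $O(n\log n)$.
\end{corollary}
\begin{proof}
The third term of \eqref{eq:upper} is $n\log2\kappa\le n\log2n+2\sqrt{n\kappa}$. Take $\tau=L$ for (a), and $\tau=\max_iL_i$ for (b), so that $D(\tau)=0$. For (c), take $\tau=nL/\nu$ with $\nu=\min(n,\kappa^{1/3}\Lambda^{2/3})\ge1$. By \eqref{eq:D},
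\[
\sqrt{\frac{n\tau}{\mu}}\,\Lambda+nD(\tau)\le n\sqrt{\frac\kappa\nu}\,\Lambda+n\nu\le\sqrt{n\kappa}\,\Lambda+2n\kappa^{1/3}\Lambda^{2/3},
\]
and $\log2\kappa=O(\kappa^{1/3})$.
\end{proof}

\section{Lower Complexity Bound}
The exponent $1/3$ in Corollary~\ref{cor:upper} comes from paying one epoch for each stiff term that has to be located. We now show that every method pays this price. The methods considered here may be randomized, may query any index at any point, and may output any point.

\begin{theorem}\label{th:lower}
Let $n\ge1$, $\kappa\ge2500$ and $\eps\le1/20$. For all large enough $d$, there is a family of problems \eqref{eq:problem} with $\psi=0$, $f$ $\mu$-strongly convex and $L/\mu\le\kappa$, such that the following holds. All problems in the family share the same $x_0$, $\mu$, $f^*$ and sorted list of constants $L_i$. Every randomized method making at most
\[
\frac1{2000}\Big(\sqrt{n\kappa}\,\Lambda+n\,\kappa^{1/3}\Lambda^{2/3}\Big)
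\]
calls fails to output an $\eps$-solution with probability at least $1/2$ on some problem in the family.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:lower}.
\end{proof}

The hard function is a chain whose links must be found in order. Each link is placed in a random term, so finding it takes order $n$ calls. A chain of $K\le n$ links occupies at most $K$ terms, which can share the whole smoothness budget. The chain then has condition number of order $\kappa/K$, so all of its links matter as long as $K\lesssim\sqrt{\kappa/K}\,\Lambda$. This gives $K\approx\kappa^{1/3}\Lambda^{2/3}$. A method that knows the $L_i$ escapes the bound, because it knows which terms to look at. Spreading one chain over the terms appears in \cite{HXZ24}, and hiding it by a random rotation and flat regions follows \cite{WS16}.

\begin{corollary}\label{cor:minimax}
Let $\eps\le1/20$, $\kappa\ge2500$ and $\kappa\ge\min(n,\Lambda)$. Consider the problems \eqref{eq:problem} of arbitrary dimension with $\psi=0$, $f$ $\mu$-strongly convex and $L/\mu\le\kappa$. When the $L_i$ are not given, the worst-case number of calls needed to find an $\eps$-solution with probability $2/3$ is
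\[
\Theta\Big(\sqrt{n\kappa}\,\Lambda+n\,\kappa^{1/3}\Lambda^{2/3}\Big).
\]
This holds whether the method is told $\mu$, $f^*$ and the sorted list of the $L_i$, or none of them.
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{th:lower}. For the upper bound, use \eqref{eq:secant}, Corollary~\ref{cor:upper}(c) and Markov's inequality. The term $n\Lambda$ is at most $\sqrt{n\kappa}\,\Lambda$ if $\kappa\ge n$, and at most $n\kappa^{1/3}\Lambda^{2/3}$ if $\kappa\ge\Lambda$.
\end{proof}

These results concern oracle complexity, and we have neither optimized the constants nor tested the method numerically. It uses restarts, stores $O(n)$ affine functions, and does not certify when a given accuracy has been reached. When all parameters are known, \eqref{eq:known} can be refined by a factor $\log(n/\kappa)$ for $\kappa\ll n$ \cite{HLOY18}, and by using the mean of the $\sqrt{L_i}$ in place of $\sqrt L$ \cite{WZ24}. We leave open whether these refinements can be obtained without $\mu$.

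\appendix
\section{Proofs of the Upper Bounds}

\subsection{Proof of Lemma~\ref{lem:epoch}}\label{ap:epoch}
Let $\Phi^*=\min_x\{f(x)+\|x-c\|^2/(2\lambda)\}$. Since $m_\ell\le f$, and by evaluating at $y(\ell)$, every table satisfies
\begin{equation}\label{eq:sandwich}
\Phi(\ell)\le\Phi^*\le\Phi(\ell)+e(\ell).
\end{equation}
Put $M=5184n$, and let $\ell^0=\ell,\ell^1,\dots,\ell^M$ be the tables produced by $M$ random Polyak steps. The epoch uses $\ell'=\ell^T$, with $T$ independent of this sequence. Define
\[
R_t=\big\{i:\ q_i(\ell^t)\le\max(\tau,2\hat L_i)\big\},\qquad\tilde e_t=\frac1n\sum_{i\in R_t}\delta_i(\ell^t).
\]
We have $p_i\ge1/(2n)$, and $p_i\ge\hat L_i/(2n\tau)$ because $\sum_j\hat L_j\le nL\le n\tau$. Hence $q_i(\ell^t)\le4n\tau p_i$ for $i\in R_t$. As $\lambda\le n/\tau$, these indices have
\[
\gamma_i\ge\min\Big(1,\frac1{8np_i}\Big)=\frac1{8np_i}.
\]
By Lemma~\ref{lem:step}, steps on the other indices do not decrease $\Phi$, so
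\[
\Expect\big[\Phi(\ell^{t+1})-\Phi(\ell^t)\mid\ell^t\big]\ge\sum_{i\in R_t}\frac{p_i\gamma_i\delta_i(\ell^t)}{2n}\ge\frac{\tilde e_t}{16n}.
\]
Summing over $0\le t<M$ and using \eqref{eq:sandwich} gives
\[
\Expect\,\tilde e_T\le\frac{16n}M\big(\Phi^*-\Phi(\ell)\big)=\frac{\Phi^*-\Phi(\ell)}{324}.
\]
By Markov's inequality, $81\tilde e_T\le\Phi^*-\Phi(\ell)$ with probability at least $3/4$. Suppose this holds and the epoch is not a discovery. Then $R_T$ contains every index, so $\tilde e_T=e(\ell')$. Now \eqref{eq:sandwich} gives $81e(\ell')\le\Phi(\ell')+e(\ell')-\Phi(\ell)$, which is the acceptance test. \qed

\subsection{Proof of Proposition~\ref{prop:outer}}\label{ap:outer}
\emph{The weights.} Set $\alpha_0=\lambda_0$. For all $k\ge0$ we have $\alpha_k^2=\lambda_kA_k$ and $A_k\ge\alpha_k$, hence $\lambda_k\le\alpha_k$. Using $\lambda_k\le2\lambda_{k-1}$,
\begin{equation}\label{eq:ratio}
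\alpha_k=\frac{\lambda_k}2+\sqrt{\frac{\lambda_k^2}4+\lambda_kA_{k-1}}\le\lambda_{k-1}+\sqrt{\lambda_{k-1}^2+2\alpha_{k-1}^2}\le3\alpha_{k-1}.
\end{equation}
Moreover $\sqrt{A_k}-\sqrt{A_{k-1}}\ge\alpha_k/(2\sqrt{A_k})=\sqrt{\lambda_k}/2$, which is the second claim.

\emph{Extrapolated lower bounds.} Let $m_k$ be the model of the table at iteration $k$. By optimality of $y_k$, we have $v_k\in\partial m_k(y_k)$. Thus the affine function
\[
\varphi_k(x)=f(y_k)-e_k+\langle v_k,x-y_k\rangle
\]
satisfies $\varphi_k\le m_k\le f$. With $\omega=1/40$, define $\hat\varphi_k=\varphi_k+\omega(\varphi_k-\varphi_{k-1})$. Its slope is $\hat v_k=v_k+\omega(v_k-v_{k-1})$, and $z_k=z_{k-1}-\alpha_k\hat v_k$. At the previous iterate,
\begin{equation}\label{eq:old}
\hat\varphi_k(y_{k-1})\le(1+\omega)f(y_{k-1})-\omega\big(f(y_{k-1})-e_{k-1}\big)\le f(y_{k-1})+e_{k-1}.
\end{equation}
Now consider the accepted epoch of iteration $k$, with initial table $\ell$ and final table $\ell'$. We have $\Phi(\ell')=\varphi_k(y_k)+\frac{\lambda_k}2\|v_k\|^2$. Since $m_{k-1}\ge\varphi_{k-1}$ and $c_k=y_k+\lambda_kv_k$,
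\[
\Phi(\ell)\ge\varphi_{k-1}(c_k)-\frac{\lambda_k}2\|v_{k-1}\|^2=\varphi_{k-1}(y_k)+\lambda_k\langle v_{k-1},v_k\rangle-\frac{\lambda_k}2\|v_{k-1}\|^2.
\]
The acceptance test reads $2e_k\le\omega(\Phi(\ell')-\Phi(\ell))$, so it implies
\[
2e_k\le\omega\big(\varphi_k(y_k)-\varphi_{k-1}(y_k)\big)+\frac{\omega\lambda_k}2\|v_k-v_{k-1}\|^2.
\]
Adding $\varphi_k(y_k)=f(y_k)-e_k$ to both sides yields
\begin{equation}\label{eq:new}
f(y_k)+e_k\le\hat\varphi_k(y_k)+\frac{\omega\lambda_k}2\|v_k-v_{k-1}\|^2.
\end{equation}

\emph{One iteration.} Since $\hat\varphi_k$ is affine, the definitions of $z_k$ and $c_k$ give
\begin{align*}
\tfrac12\|z_k-x\|^2-\tfrac12\|z_{k-1}-x\|^2&=\alpha_k\hat\varphi_k(x)-\alpha_k\hat\varphi_k(z_{k-1})+\tfrac12\alpha_k^2\|\hat v_k\|^2,\\
\alpha_k\hat\varphi_k(z_{k-1})&=A_k\hat\varphi_k(y_k)+\alpha_k^2\langle\hat v_k,v_k\rangle-A_{k-1}\hat\varphi_k(y_{k-1}).
\end{align*}
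Let $V_k=A_k(f(y_k)+e_k)+\frac12\|z_k-x\|^2$. We combine these identities with \eqref{eq:old}, \eqref{eq:new} and
\[
\|\hat v_k\|^2-2\langle\hat v_k,v_k\rangle=\omega^2\|v_k-v_{k-1}\|^2-\|v_k\|^2.
\]
This gives
\begin{align*}
V_k-V_{k-1}&\le\alpha_k\hat\varphi_k(x)+\frac{\alpha_k^2}2\Big(\omega(1+\omega)\|v_k-v_{k-1}\|^2-\|v_k\|^2\Big)\\
&\le\alpha_k\hat\varphi_k(x)-\frac{\alpha_k^2}4\|v_k\|^2+\frac{\alpha_{k-1}^2}4\|v_{k-1}\|^2.
\end{align*}
The second line uses $\|v_k-v_{k-1}\|^2\le2\|v_k\|^2+2\|v_{k-1}\|^2$, the bound $\omega(1+\omega)\le1/36$ and \eqref{eq:ratio}. Summing, and recalling that $\alpha_k^2=\lambda_kA_k$, we obtain
\begin{equation}\label{eq:sum}
A_kE_k\le A_0E_0+\tfrac12\|x-y_0\|^2+\sum_{j=1}^k\alpha_j\hat\varphi_j(x).
\end{equation}

\emph{The last sum.} Let $\beta_j=f(x)-\varphi_j(x)\ge0$, so that $\hat\varphi_j(x)=f(x)-(1+\omega)\beta_j+\omega\beta_{j-1}$. By \eqref{eq:ratio} we have $\omega\alpha_{j+1}\le\alpha_j/2$, and therefore
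\[
\sum_{j=1}^k\alpha_j\hat\varphi_j(x)\le(A_k-A_0)f(x)+\frac{A_0}2\beta_0.
\]
As $f(x)\le f(y_0)$, we have $\beta_0\le e_0+\|v_0\|\,\|x-y_0\|$. Since $A_0=\lambda_0$,
\[
\frac{A_0}2\beta_0\le\frac{A_0}2\Big(e_0+\frac{\lambda_0}4\|v_0\|^2\Big)+\frac12\|x-y_0\|^2\le\frac{A_0}2\big(E_0-f(x)\big)+\frac12\|x-y_0\|^2.
\]
Inserting these two bounds in \eqref{eq:sum} proves \eqref{eq:outer}. \qed

\subsection{Proof of Lemma~\ref{lem:run}}\label{ap:run}
After the initial backtracking, $e\le\lambda\|v\|^2/4$ and $v\in\partial m_\ell(y)$. Hence
\[
E=m_\ell(y)+2e+\frac\lambda4\|v\|^2\le m_\ell(y)+\langle v,x_0-y\rangle\le m_\ell(x_0)=f(x_0),
\]
which is the first claim. The upper bound on $G_{j-1}-G_j$ holds because $G_j\ge0$.

For the lower bound, note that rejected epochs change neither the table nor $A,y,e,v,z$. Each accepted step is at most twice the previous accepted step, or the initial step if there is none. So Proposition~\ref{prop:outer} applies to the accepted epochs of run $j$. Let $k$ be the last of them. Then $E_0-f^*=G_{j-1}$, $E_k-f^*=G_j$, $A_0\le1/\mu_j$ and $A_k\ge12/\mu_j$.

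Let $x^*$ be the projection of $y_0$ on $X^*$, let $t=\min(1,\mu/\mu_j)$ and take $x=y_0+t(x^*-y_0)$. By convexity and $E_0\ge f(y_0)$, we have $f(x)\le f(y_0)$ and $E_0-f(x)\ge tG_{j-1}$. By \eqref{eq:growth}, $\|x-y_0\|^2\le2t^2G_{j-1}/\mu$. Now \eqref{eq:outer} gives
\[
E_0-E_k\ge\Big(1-\frac{2A_0}{A_k}\Big)\big(E_0-f(x)\big)-\frac{\|x-y_0\|^2}{A_k}\ge\frac56tG_{j-1}-\frac{t^2\mu_j}{6\mu}G_{j-1}\ge\frac23tG_{j-1}.
\]
\qed

\subsection{Proof of Lemma~\ref{lem:mu}}\label{ap:mu}
Write $r_j=\mu_j(G_{j-1}-G_j)$, and say that run $j$ \emph{passes} if $r_j\le\rho/2$. The first run passes. The sequences $(G_j)$ and $(\mu_j)$ are nonincreasing.

Consider a completed run $j\ge2$ with $\mu_j\le\mu/3$. Let $i<j$ be the last run that passed, so that $\rho=r_i$. There are two cases, both using Lemma~\ref{lem:run}.
\begin{itemize}
\item If $\mu_i\ge\mu$, then $r_i\ge\frac23\mu G_{i-1}$, so $r_j\le\mu_jG_{j-1}\le\frac13\mu G_{i-1}\le r_i/2$.
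\item If $\mu_i<\mu$, then $G_i\le\frac12(G_{i-1}-G_i)$, so $r_j\le\mu_iG_i\le r_i/2$.
\end{itemize}
In both cases run $j$ passes. The estimate is therefore halved only when it exceeds $\mu/3$. Since $\mu_0\ge\mu$, this proves $\mu_j\ge\mu/6$. Lemma~\ref{lem:run} then gives
\begin{equation}\label{eq:r}
\frac\mu9G_{j-1}\le r_j\le\mu_jG_{j-1}.
\end{equation}

Now suppose $G_{J-1}>\eps G_0$. For $j<J$, the number $r_j$ lies between $\eps\mu G_0/9$ and $\mu_0G_0$, and it is at least halved from one pass to the next. So at most $1+\log_2(9\mu_0/(\eps\mu))$ of these runs pass. At most $\log_2(6\mu_0/\mu)$ of them do not. This proves the bound on $J$.

Finally, split $\{1,\dots,J\}$ into maximal intervals on which $\mu_j$ is constant. Let $\{a,\dots,b\}$ be one of them, and put $\sigma=\mu/\mu_a\le6$. Runs $a,\dots,b-1$ pass, so $r_{b-1}\le2^{-(b-1-a)}r_a$ if $b>a$. With \eqref{eq:r}, this gives
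\[
b-a+1\le2+\log_2\frac9\sigma+\log_2\frac{G_{a-1}}{G_{b-1}},
\]
and this inequality also holds if $b=a$. Multiply it by $\sqrt\sigma$ and sum over the intervals. The values of $\sigma$ are at most $6$ and double from one interval to the next, so the first two terms contribute $O(1)$. The last terms contribute at most $\sqrt6\log_2(G_0/G_{J-1})=O(\Lambda)$. \qed

\subsection{Proof of Theorem~\ref{th:upper}}\label{ap:upper}
The counting argument follows the pattern used for probabilistic line searches in \cite{CS18}. Put $\Gamma=\log(2\max(L,\mu_0)/\mu)$.

The initial test holds as soon as $\lambda\le1/(2L)$, because $e(\ell)\le\frac L2\|y(\ell)-x_0\|^2$ for the table of tangents at $x_0$. The initialization thus costs $O(n\Gamma)$ calls, and ends with a step $\lambda_{\rm init}$ between $\min(1/\mu_0,1/(4L))$ and $1/\mu$. If $G_0=0$, the initial iterate is optimal, so assume $G_0>0$.

All values of $\lambda$ and $1/\hat\mu$ lie on the grid $\{2^t/\mu_0:t\in\mathbb Z\}$. Let $\lambda^*$ be the largest grid point not exceeding $\min(n/\tau,1/\mu)$. It lies in $[1/(2L),1/\mu]$, so $|\log_2(\lambda^*/\lambda_{\rm init})|=O(\Gamma)$.

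Suppose that no $\eps$-solution has been found after $k$ epochs. Since $f(y)\le E$ and $G_0\le f(x_0)-f^*$, the current run $J$ started with $G_{J-1}>\eps G_0$. We sort the $k$ epochs into four classes, according to the values of $\lambda$ and $\hat\mu$ that they use:
\begin{center}
\begin{tabular}{ll}
$S_+$ accepted with $\lambda\ge\min(\lambda^*,1/\hat\mu)$, &\qquad $F_+$ rejected with $\lambda>\lambda^*$,\\
$S_-$ accepted with $\lambda<\min(\lambda^*,1/\hat\mu)$, &\qquad $F_-$ rejected with $\lambda\le\lambda^*$.
\end{tabular}
\end{center}
The same symbols denote the sizes of the classes.

Each epoch of $S_+$ in run $j$ increases $\sqrt A$ by at least $\frac12\min(\lambda^*,1/\mu_j)^{1/2}$, and the run ends once $A\ge12/\mu_j$. Run $j$ therefore contains at most $8+7/\sqrt{\mu_j\lambda^*}$ such epochs. By Lemma~\ref{lem:mu},
\[
S_+=O\Big(\Lambda+\Gamma+\frac{\Lambda}{\sqrt{\mu\lambda^*}}\Big)=O\Big(\Big(1+\sqrt{\frac{\tau}{n\mu}}\Big)\Lambda+\Gamma\Big).
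\]
The quantity $\max(0,\log_2(\lambda/\lambda^*))$ drops by one at each epoch of $F_+$. It can increase only at epochs of $S_+$, and then by at most one. Likewise, $\max(0,\log_2(\lambda^*/\lambda))$ drops by one at each epoch of $S_-$, and increases only at epochs of $F_-$, by one. Hence
\[
F_++S_-\le S_++F_-+|\log_2(\lambda^*/\lambda_{\rm init})|.
\]
Let $U_k$ be the number of epochs in $F_-$ that are not discoveries. By \eqref{eq:D}, $F_-\le D(\tau)+U_k$. Altogether, $k\le Q+2U_k$ for a deterministic number
\[
Q=O\Big(\Big(1+\sqrt{\frac{\tau}{n\mu}}\Big)\Lambda+D(\tau)+\Gamma\Big).
\]

If $k\ge4Q$, this forces $U_k\ge3k/8$. By Lemma~\ref{lem:epoch}, each epoch is counted in $U_k$ with probability at most $1/4$, conditionally on the past. The Azuma--Hoeffding inequality gives $\Pr(U_k\ge3k/8)\le\exp(-k/32)$. So for every $k\ge4Q$, an $\eps$-solution is found within $k$ epochs with probability at least $1-\exp(-k/32)$. An epoch costs $O(n)$ calls, which proves \eqref{eq:upper} and the bound in expectation.

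If the $L_i$ are given, then $q_i\le L_i=\hat L_i$ at all times, so there are no discoveries. \qed

\section{Proof of the Lower Bound}\label{ap:lower}

\subsection{Construction}
Define
\[
X=\max\Big(\kappa^{1/3}\Lambda^{2/3},\sqrt{\frac\kappa n}\,\Lambda\Big),\qquad K=\Big\lfloor\frac X{28}\Big\rfloor,\qquad\nu=\min(2K,n),\qquad w=\frac{\kappa}{12\nu}.
\]
The assumptions give $X\ge28$, so $K\ge X/56$ and $K\ge1$. The number of calls in Theorem~\ref{th:lower} is then at most $nK/16$. Since $\nu\le\min(X,n)$, we have $\sqrt{\kappa/\nu}\,\Lambda\ge X$, whichever term defines $X$. Therefore
\begin{equation}\label{eq:K}
\frac{\sqrt w\,\Lambda}8\ge\frac X{\sqrt{768}}\ge K.
\end{equation}
Let $\theta>0$ solve $w(2\cosh\theta-2)=1$, so that $\theta\le1/\sqrt w$. Set
\[
s_j^*=\frac{\cosh\big((2K+\frac12-j)\theta\big)}{\cosh\big((2K-\frac12)\theta\big)}\quad(1\le j\le2K),\qquad b=\sum_{j=1}^{2K}s_j^*.
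\]
The $s_j^*$ decrease from $s_1^*=1$ and are at least $\exp(-2K\theta)$. In particular $b\le2K$.

Take orthonormal vectors $u_1,\dots,u_{2K}\in\reals^d$ and indices $i_1,\dots,i_{2K}\in\{1,\dots,n\}$. Write $s_j=\langle u_j,x\rangle$. For a small $\eta\ge0$, define the links
\[
g_1(x)=-b\,s_1,\qquad g_j(x)=\frac w2\big(s_{j-1}-s_j-\eta\|x\|\big)_+^2\quad(2\le j\le2K),
\]
and the terms
\[
h_i(x)=\frac12\|x\|^2+n\sum_{j:\,i_j=i}g_j(x).
\]
The objective is $f_\eta=\frac12\|\cdot\|^2+\sum_jg_j$, and $x_0=0$. Its minimum $f_\eta^*$ depends neither on the vectors nor on the indices. Below, $o(1)$ denotes a quantity that tends to zero with $\eta$, for fixed $n,\kappa,\eps$, uniformly in $d$, the vectors and the indices.

\emph{Constants.} Each link has a Lipschitz gradient. For $j\ge2$, let $t_j=s_{j-1}-s_j-\eta\|x\|$ and $\bar x=x/\|x\|$. The Hessian of $g_j$ is zero where $t_j<0$. Where $t_j>0$, it equals
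\[
w\,(u_{j-1}-u_j-\eta\bar x)(u_{j-1}-u_j-\eta\bar x)^T-\frac{w\eta t_j}{\|x\|}\big(I-\bar x\bar x^T\big).
\]
Since $t_j\le2\|x\|$, this is $w(u_{j-1}-u_j)(u_{j-1}-u_j)^T+o(1)$ in operator norm, uniformly in $x$. Moreover, $\sum_j(u_{j-1}-u_j)(u_{j-1}-u_j)^T\preceq4I$. So for small $\eta$, every $h_i$ is $\frac12$-strongly convex and $(1+5nw)$-smooth, and the terms without a link are $1$-smooth.

At most $\nu$ terms hold a link. We can therefore take $\mu=\frac12$, with $L_i=1+5nw$ for exactly $\nu$ indices and $L_i=1$ for the others. Then $L/\mu=2+10\nu w\le\kappa$.

\emph{Accuracy.} For $\eta=0$, the function $f_0$ is $1$-strongly convex. With the convention $s^*_{2K+1}=s^*_{2K}$, the choice of $\theta$ gives
\[
s_j^*+w\,(2s_j^*-s_{j-1}^*-s_{j+1}^*)=0\qquad(2\le j\le2K).
\]
Summing these equations gives $s_1^*+w(s_1^*-s_2^*)=b$. Together, they say that $\sum_js_j^*u_j$ minimizes $f_0$. Since $f_0+bs_1$ is positively homogeneous of degree two, $f_0(0)-f_0^*=bs_1^*/2\le K$.

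Consider a point $x$ such that
\begin{equation}\label{eq:hidden}
|\langle u_j,x\rangle|\le\eta\|x\|/2\qquad\text{for all }j>K.
\end{equation}
If $\|x\|>2b$, then $f_\eta(x)>0=f_\eta(0)$, and $x$ is not an $\eps$-solution. On the ball $\|x\|\le2b$, which contains the minimizer, $f_\eta=f_0+o(1)$ uniformly. There, strong convexity of $f_0$ gives
\[
f_\eta(x)-f_\eta^*\ge\frac12\sum_{j>K}(s_j^*-s_j)^2-o(1)\ge\frac K2\exp(-4K\theta)-o(1),
\]
while $f_\eta(0)-f_\eta^*\le K+o(1)$. By \eqref{eq:K}, $\exp(-4K\theta)\ge\sqrt\eps$, and $\sqrt\eps/2>\eps$. We now fix $\eta>0$, independent of $d$, so small that the above constants are valid and no point satisfying \eqref{eq:hidden} is an $\eps$-solution.

\subsection{Proof of Theorem~\ref{th:lower}}
Draw the orthonormal family $(u_j)$ uniformly, and the indices $i_j$ uniformly and independently. Fix a method making at most $N\le nK/16$ calls.

We run it against a simulated oracle, which keeps a counter $k$, initially zero. On a call $(i,x)$, the oracle first increases $k$ by one if $k<2K$ and $i=i_{k+1}$. It then returns the value and gradient at $x$ of
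\[
\frac12\|x\|^2+n\sum_{j\le k:\ i_j=i}g_j(x).
\]

\emph{The counter grows slowly.} Let stage $j$ consist of the calls made when the counter equals $j-1$. Call it \emph{short} if the counter reaches $j$ within $n/8$ of these calls. Condition on the random seed of the method, on all the vectors and on $i_1,\dots,i_{j-1}$. Until $i_j$ is hit, the indices queried in stage $j$ follow a sequence that does not depend on $i_j$. So the stage is short with probability at most $1/8$.

If the counter reaches $K$ within $nK/16$ calls, at least $K/2$ of the first $K$ stages are short. By Markov's inequality, this has probability at most $1/4$.

\emph{The simulation is faithful.} Let $x$ be the point of the $t$-th call, or the output. Consider the event that the counter equals $k$ when $x$ is chosen. This event, and the value of $x$ on it, are determined by the seed, the indices and $u_1,\dots,u_k$. Given these, each $u_j$ with $j>k$ is uniform on the unit sphere of a subspace of dimension at least $d-2K$. By Chebyshev's inequality, the conditional probability that $|\langle u_j,x\rangle|>\eta\|x\|/2$ is at most $4/(\eta^2(d-2K))$.

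Take a union bound over the $N+1$ points and the $2K$ vectors. For large $d$, with probability at least $3/4$, every query and the output satisfy
\[
|\langle u_j,x\rangle|\le\eta\|x\|/2\qquad\text{for all }j>k,
\]
where $k$ is the counter when $x$ is chosen. On this event, the links $g_j$ with $j\ge k+2$ have zero value and zero gradient at $x$. The link $g_{k+1}$ is included in the simulated answer exactly when it belongs to the queried term. So all simulated answers are the true ones, and the real execution coincides with the simulated one.

With probability at least $1/2$, the simulation is faithful and the final counter is below $K$. The real output then satisfies \eqref{eq:hidden}, so it is not an $\eps$-solution. By averaging, there is a choice of vectors and indices on which the method fails with probability at least $1/2$. \qed

\end{document}
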